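# THE PRICE OF EXACT STACKS: RANDOM TRACES CANNOT EFFICIENTLY TEACH PUSHDOWN UPDATES TO RECENCY-BIASED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers can implement a stack update exactly, yet trained models often stop short of exactness unless their attention routing is supplied. We prove that this gap can be superpolynomial and can survive perfect optimization. We study softmax Transformers with any fixed number of blocks (at least seven), arbitrary width, ALiBi distance penalties and optional rotary features. For stacks of depth $D$ over an alphabet $\Gamma$, an exact model of polynomial size exists. After training on traces with random symbols, however, every near-minimizer of the weight-decayed loss fails on every stack containing a run of equal symbols whose length is polylogarithmic in the amount of data. Reliable updating therefore requires $|\Gamma|^{D^{\Omega(1)}}$ random traces. With the routing supplied, the number needed is independent of $D$. A Bayesian Transformer obeys the same lower bound, although polylogarithmically many random traces make it accurate on average and polynomially many chosen traces make it reliable everywhere.

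## 1 INTRODUCTION

Executing an algorithm in context requires a model to rewrite its state correctly for every value that the state can take. High average accuracy does not ensure this (György et al., 2025). For example, language models that copy random text well can fail on a block of repeated characters (Guo et al., 2026). When an exact solution lies within the architecture, it matters whether more data and better optimization will eventually find it.

Anonymous (2027) isolate this question using bounded stacks with all earlier actions and states visible. They construct an exact Transformer and relearn its parts. The decoder becomes exact when the routing is given, learned routing remains slightly wrong, and end-to-end training grows more expensive with stack depth and alphabet size. They caution that these experiments establish neither an intrinsic barrier nor an asymptotic law. Existing theory does not supply one. Statistical bounds concern average error (Yang et al., 2026). Certification bounds show that *some* incorrect model fits the data (Back de Luca & Fountoulakis, 2026), but a learner need not choose that model.

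We prove a barrier for this single fixed task, for Transformers with a linear recency bias. The proof compares two costs. A model can find its place in the current stack by a content fingerprint, which fails with probability exponentially small in a parameter $k$ and has size polynomial in $k$ and $\log D$. Getting through a run of $n$ equal symbols requires weight norm $n^{\Omega(1)}$, by any method and at any width. Until the data defeat the fingerprint, a learner that prefers small weights will not pay the second cost.

Our main findings are:

- **Successful optimization excludes exactness.** Every near-minimizer of the weight-decayed loss is unreliable unless it sees $|\Gamma|^{D^{\Omega(1)}}$ random traces (Theorem 1). It fails on stacks that can be much shallower, and histories that can be much shorter, than those in training.
- **The cost lies in the routing.** With routing supplied, $O(|\Gamma|^4\log|\Gamma|)$ random traces make the decoder exact at every depth (Proposition 3).
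- **Chosen data remove the barrier.** One Bayesian learner needs polylogarithmically many random traces for average accuracy, polynomially many chosen traces for reliability on all queries, and stretched-exponentially many random traces for that same reliability (Theorem 2).

To our knowledge, these are the first superpolynomial sample lower bounds for weight-decayed or Bayesian multi-layer softmax Transformers on one fixed, efficiently representable task, with no length extrapolation involved.

## 2 PRICING A STACK UPDATE

### 2.1 TASK AND MODEL

We use the task of Anonymous (2027). Let $g=|\Gamma|\ge2$ and $D\ge4$. The vocabulary is $V=\Gamma\cup\{\mathsf{BOS},\mathsf{PUSH},\mathsf{POP},\texttt{[},\texttt{]}\}$. A legal *trace* has the form

$$\mathsf{BOS}\ [\,]\ a_1\,[S_1]\ a_2\,[S_2]\cdots a_T\,[S_T].$$

The two-token action $\mathsf{PUSH}\ x$ appends $x$ and is allowed below depth $D$. The action $\mathsf{POP}$ deletes the last symbol, if there is one. A *query* is a prefix ending with an action $a_t$, and its *answer* is $[S_t]$. The positions that predict answer tokens are *output positions*.

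A *model* has a token embedding $E$, then $L$ blocks, then logits $z_i=U\nu(x_i)+b$. Each block performs

$$x_i\leftarrow x_i+\sum_{\text{heads}}W_OW_V\sum_{j\le i}\alpha_{ij}\,\nu(x_j),\qquad x_i\leftarrow x_i+W_2\,\mathrm{ReLU}(W_1\nu(x_i)),$$

where each head has its own matrices, its own slope $\mu\ge0$, and attention weights

$$\alpha_{ij}\propto\exp\Big(\big\langle W_Q\nu(x_i),\,R^{\,j-i}W_K\nu(x_j)\big\rangle-\mu\,(i-j)\Big).$$

The slope term is ALiBi (Press et al., 2022), and we call the inner product the *content score*. The matrix $R$ rotates $r\ge0$ coordinate planes by fixed angles and leaves the other coordinates unchanged (Su et al., 2021). The normalization is $\nu(x)=x/\sqrt{1+\omega\|x\|^2}$ for a fixed $\omega\in[0,1]$. It is absent for $\omega=0$ and is otherwise a rescaled RMSNorm with a stabilizing constant.

The *shape* of a model consists of its widths, head counts and slopes, all unrestricted. Its norm $\|\theta\|$ is the Euclidean norm of its weights, slopes excluded. A model has *size* at most $Q$ if it has at most $Q$ weights, norm at most $Q$, and slopes $2^j$ with integers $|j|\le Q$.

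We write $p_\theta$ for the autoregressive softmax distribution. The *margin* at an output position is the correct logit minus the largest other logit, given the correct prefix. A model is *exact* if every margin on every legal query is at least 1. It *$\varepsilon$-fails* on a query if it gives the correct answer probability at most $\varepsilon$ and has margin at most $\varepsilon$ at some output position.

Training data consist of $m$ traces with at most $T$ actions each. Their PUSH/POP schedules are arbitrary. For $0<h\le1$, the data are *$h$-random* if each pushed symbol takes any given value with probability at most $g^{-h}$, conditional on the schedules and on the earlier symbols of its trace. Uniform symbols have $h=1$. A hand-designed data set also qualifies, for some $h>0$, once each pushed symbol is independently resampled with a fixed positive probability.

Throughout, $C$ and $c$ are positive constants that depend only on $L,r,h$ and may change between occurrences. We take $0<\varepsilon,\delta\le\frac12$.

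### 2.2 TYPICAL STACKS CAN BE UPDATED CHEAPLY

Fix integers $1\le\ell\le k$. The *fingerprint* $F(u)$ of a word $u\in\Gamma^*$ consists of the following bits, for $1\le t\le k$ and $w\in\Gamma^\ell$:

$$F_t(u)=\mathbf 1\big[\,|u|<t\,\big],\qquad F_{w,t}(u)=\mathbf 1\big[\,|u|\ge t\text{ and an occurrence of }w\text{ in }u\text{ ends in its last }t\text{ positions}\,\big].$$

It records $\min(|u|,k)$ and how recently each short word appeared. A stack is *separated* if its prefixes have distinct fingerprints.

**Proposition 1 (Fingerprint routing).** *For $L\ge7$ there is a model of size at most $(g^\ell k\log D)^C$ with all margins at least 1 on every legal query whose last two snapshots are separated. Earlier history may have any length and legal content. Taking $k=D$ and $\ell=1$ gives an exact model of size $(gD)^C$.*

The model matches the fingerprint of its output so far against the source stack. Obsolete snapshots contain the same prefixes, so it must select the most recent match without knowing how far away that is. Heads with geometrically spaced slopes try all scales, and the model keeps the steepest head whose match it can verify (Appendices A.2 and A.3).

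**Lemma 1 (Collisions are exponentially rare).** *Let $k$ exceed a constant depending on $h$, and let $\ell=\lceil4h^{-1}\log_g(2k)\rceil$. Each snapshot of an $h$-random trace is separated with probability at least $1-D^2g^{-hk/8}$.*

For this $\ell$, the model in Proposition 1 has size at most $(gk\log D)^C$.

### 2.3 REPEATED SYMBOLS REQUIRE LARGE WEIGHTS

**Proposition 2 (The cost of a run).** *Let $B\ge2$, and consider a legal query whose answer contains at least $(B/\varepsilon)^C$ consecutive copies of a symbol $A$.*

1. *Every model with $\|\theta\|\le B$, of any shape, $\varepsilon$-fails on this query.*
2. *Fix all weights except the output bias $b_A$, with total norm at most $B$. The values of $b_A$ for which greedy decoding gives the correct answer lie in an interval of length $\varepsilon$.*

The polynomial dependence on $B$ is essential. The usual bound on an attention weight is exponential in the size of the scores, and would cancel the exponential in Lemma 1. We avoid it by treating heads in two groups. A steep head sees only the run, which looks the same after a shift. A flat head cannot concentrate on the newest tokens, because many nearly identical tokens precede them (Appendix A.5).

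## 3 LEARNING THE UPDATE FROM RANDOM TRACES

### 3.1 WEIGHT DECAY RULES OUT THE EXACT UPDATE

Let $\mathcal L(\theta)$ be the cross entropy summed over all output positions in the data. For $\lambda>0$ and $\kappa\ge1$, call a model *$\kappa$-optimal* if

$$\mathcal L(\theta)+\lambda\|\theta\|^2$$

is within a factor $\kappa$ of its infimum over all models with $L$ blocks.

**Theorem 1 (Acquisition barrier).** *Let $L\ge7$ and let the data be $h$-random. With probability at least $1-\delta$, the following holds for all $\lambda,\kappa,\varepsilon$. Put*

$$\Lambda=\log(mTD/\delta)+\log\max(1,1/\lambda).$$

*Every $\kappa$-optimal model $\varepsilon$-fails on every legal query whose answer contains at least*

$$(\kappa g\Lambda/\varepsilon)^C$$

*equal consecutive symbols. The same holds, with $\lambda=1$ in $\Lambda$, for every model whose training margins are all at least 1 and whose squared norm is within a factor $\kappa$ of the infimum among such models.*

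**Corollary 1.** *There is $c>0$ such that the following holds for all large $D$. Suppose $g,\kappa\le D^c$ and $T,1/\lambda\le e^{D^c}$. If*

$$m\le|\Gamma|^{D^{c}},$$

*then with probability at least $1-e^{-D^c}$, every $\kappa$-optimal model $D^{-c}$-fails on every legal query whose answer contains at least $\sqrt D$ equal consecutive symbols.*

Weight decay may be extremely weak, and the optimizer may miss the optimum by a polynomial factor. Its starting point is irrelevant: a run initialized at an exact model loses exactness if it gets this close to the optimum. The proof also applies to optimization within one fixed shape, provided that shape contains the fingerprint model.

One failing query simply pushes the same symbol about $\sqrt D$ times onto the empty stack. Its history is short even if every training trace reached depth $D$.

### 3.2 SUPPLIED ROUTING REMOVES THE DEPENDENCE ON DEPTH

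Long runs are rare in random data, but rarity alone does not force an error. Suppose the current stack is $S$ and the model has written its opening bracket and $e$ symbols. Number the tokens of $[S]$ from zero. Let $c_0,c_1,c_2$ be tokens $e,e+1,e+2$, with blanks beyond the closing bracket. The *view* at this position consists of these three tokens and the action with its argument. Positions that predict the opening bracket share one special view.

A *fair* trace has $T$ actions and uniform symbols, and chooses PUSH or POP by a fair coin whenever both are legal.

**Proposition 3 (Learning only the decoder).** *Let $T\ge4$, and draw $m\ge(2g)^4\log((g+3)^4/\delta)$ independent fair traces. With probability at least $1-\delta$, every decoder that reads only the view and has training margins at least 1 is exact.*

This learner handles runs of length $D$ without having seen them.

## 4 USING CHOSEN TRACES INSTEAD OF RANDOM ONES

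Theorem 1 leaves open whether better data would help. It also permits greedy decoding in exact arithmetic to succeed with a vanishing margin. We settle both points for a Bayesian learner.

Shape $s\ge1$ has residual and feed-forward width $s$ and head dimension $s+2r$. Each block has $s$ heads of each slope $2^j$ with $|j|\le s$. The prior selects shape $s$ with probability $2^{-s}$ and then draws independent standard Gaussian weights. It does not depend on $D$. The learner draws $\theta$ from the posterior with likelihood $e^{-\mathcal L(\theta)}$, and samples its answers from $p_\theta$.

**Theorem 2 (Random versus chosen traces).** *Let $L\ge7$ and $\Lambda=\log(mTD/\delta)$.*

1. *With probability at least $1-\delta$ over $h$-random data, the learner is correct with probability at most $\varepsilon$ on each legal query whose answer contains at least $(g\Lambda/\varepsilon)^C$ equal consecutive symbols. This remains true if it decodes greedily.*
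2. *If the $h$-random traces are independent and identically distributed, then with probability at least $1-2\delta$ over the data, the learner's probability of any error on a fresh trace is at most $(g\Lambda)^C/m$.*
3. *There is a data set of at most $(gD\log(2T)/\varepsilon)^C$ traces after which the learner is correct with probability at least $1-\varepsilon$ on every legal query with at most $T$ actions. Repeatedly adding any counterexample produces such a set.*

For fixed $g,\varepsilon,\delta$ and fair traces with $T=D$, the results compare as follows.

| Learner | Data | Goal | Traces |
|---|---|---|---|
| Decoder with supplied routing | random | every query | $O(1)$ |
| Bayesian | random | average accuracy | $(\log D)^{O(1)}$ |
| Bayesian | chosen | every query with at most $T$ actions | $D^{O(1)}$ |
| Bayesian | random | every query with at most $T$ actions | between $g^{D^c}$ and $g^{CD}$ |
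| Weight decay, as in Corollary 1 | random | every query with at most $T$ actions | more than $g^{D^c}$ |

The upper bound $g^{CD}$ follows from part 2, since every legal trace with $T$ actions has probability at least $(2g)^{-T}$.

## 5 DISCUSSION AND CONCLUSION

For recency-biased Transformers, representing the stack update, learning it on average, and learning it for every input have provably different costs. Random data admit a routing rule much cheaper than any exact one, and both weight decay and a Gaussian prior then prefer models too small to be exact. Supplying the routing removes the barrier, and for the Bayesian learner so does supplying counterexamples.

The results have three limits. First, they concern near-minimizers and posterior samples, and do not show that gradient descent reaches either. Second, the cheap construction uses distance penalties at many scales. Proposition 2 includes purely rotary models with fixed $r$, and shows that they need norm $D^{\Omega(1)}$ for exactness, but we do not prove the sample bound for that restricted class. The end-to-end experiments of Anonymous (2027) use a rotary model. Third, the exponent $c$ is small and unoptimized, so the bounds do not predict costs at $D\le64$.

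## A CONSTRUCTIONS AND PROOFS

### A.1 STABILITY

We use three elementary facts. The map $\nu$ is 1-Lipschitz and does not increase norms. Changing every score by at most $\xi$ changes a softmax distribution by at most $2\xi$ in $\ell_1$. Removing mass $\alpha$ from an average of vectors of norm at most $M$, and renormalizing, moves it by at most $2M\alpha$.

**Lemma 2.** *Let $\|\theta\|\le B$ with $B\ge2$, and put $M=B(1+B^2)^{2L}$. All residual vectors have norm at most $M$, and all content scores have magnitude at most $B^2M^2$. Suppose $\theta'$ has the same shape, $\|\theta'\|\le B$ and $\|\theta-\theta'\|\le\Delta$. Allow it a different $\omega$, provided the two normalizations differ by at most $\Delta$ on the ball of radius $M$. Then the two logit vectors differ by at most $B^C\Delta$ on every input.*

*Proof.* Embeddings have norm at most $B$. Since $\sum_{\text{heads}}\|W_O\|\|W_V\|\le B^2$, each sublayer multiplies the largest residual norm by at most $1+B^2$. This gives the first two bounds.

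Suppose the normalized inputs to a sublayer differ by at most $e$ at all positions. Content scores then differ by at most $\xi=2B^2Me+2BM^2\Delta$. Cauchy–Schwarz gives $\sum_{\text{heads}}\|W_OW_V-W_O'W_V'\|\le2B\Delta$. The attention outputs therefore differ by at most $2BM\Delta+B^2(e+2M\xi)$. Feed-forward outputs differ by at most $2BM\Delta+B^2e$. Both are at most $B^C(e+\Delta)$, and we iterate over the $2L$ sublayers and the readout. ∎

### A.2 RETRIEVAL AT AN UNKNOWN DISTANCE

We first build models with $\omega=0$. The embedding contains a constant coordinate and a one-hot token. Each sublayer writes to fresh coordinates, and rotary coordinates are unused. Write $\mathrm{clip}(y)=\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$. The *lag* of position $j$ from $i$ is $i-j$.

**Lemma 3.** *Suppose each position $j$ holds binary vectors $\chi_j,\psi_j,v_j$ of dimension at most $N$, where $N\ge2$. Call $j\le i$ a match for $i$ if $\psi_j=\chi_i$. Four blocks of size $(N\log D)^C$ can write at each $i$ a vector with entries in $[0,1]$ that equals $v_{i-d}$ under the following promise: there is a match at a lag $d\in[1,D+3]$, and every other match has lag at least $2d$.*

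*Proof.* Let $\mu_0$ be the least power of two that is at least $\log(10(D+4))$, and let $\beta=3\mu_0+\log N$. For $0\le q\le\lfloor\log_2(D+3)\rfloor$, use a head with slope $\mu_q=2^{-q}\mu_0$. Its content score is $-\beta$ times the Hamming distance between $\chi_i$ and $\psi_j$, which is bilinear given the constant coordinate. The head returns the attention averages $\bar\psi_q$ and $\bar v_q$.

The first feed-forward layer computes $H_q=\|\bar\psi_q-\chi_i\|_1$. Since the codes are binary, $H_q$ is the expected Hamming distance under this head. It lies between the mass on nonmatches and $N$ times that mass.

Assume the promise, and let $q_*=\lfloor\log_2d\rfloor$. For $q\le q_*$ we have $\mu_qd\ge\mu_0\ge1$, so

$$\sum_{t\ge0}e^{-\mu_qt}\le1+1/\mu_q\le D+4\le e^{\mu_0}/10.$$

Relative to the desired match, all other matches together have weight at most $e^{-\mu_qd}e^{\mu_0}/10\le1/10$. For $q=q_*$ we also have $\mu_qd<2\mu_0$. The nonmatches then have relative weight at most $e^{-\beta+3\mu_0}/10=1/(10N)$, so $H_{q_*}\le1/10$.

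The next three feed-forward layers compute, in order and coordinatewise,

$$f_q=\mathrm{ReLU}(2-10H_q),\qquad y=\sum_q\mathrm{ReLU}\Big(\bar v_q-H_q-\tfrac1{10}-\sum_{q'<q}f_{q'}\Big),\qquad\mathrm{clip}(3y).$$

Consider a coordinate where $v_{i-d}=0$. Terms with $q\le q_*$ vanish because $\bar v_q\le H_q+1/10$. Later terms vanish because $f_{q_*}\ge1$.

Now consider a coordinate where $v_{i-d}=1$, and take the first $q$ with $H_q<1/5$. Then $q\le q_*$, all earlier $f_{q'}$ vanish, and $\bar v_q\ge7/10$. Its term is at least $2/5$, so the output is 1. ∎

### A.3 PROOF OF PROPOSITION 1

**Block 1: recent tokens.** Put $n=\ell+3$. Let $\mu$ be the least power of two that is at least $\log(4|V|)$, and set $\rho=e^{-\mu}$. Thus $(4|V|)^{-2}\le\rho\le(4|V|)^{-1}$. Assign the tokens distinct codes in $\{0,\dots,|V|-1\}$.

Use one head with slope $\mu$ whose value is the token code. Its content score is $-\log(1-\rho)$ at $\mathsf{BOS}$ and zero elsewhere. The softmax denominator is then exactly $1/(1-\rho)$ at every position. After rescaling, the head returns

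$$\sum_{t\ge0}\rho^t\,\mathrm{code}(\text{token }i-t),$$

where the text is padded on the left with $\mathsf{BOS}$.

Two code sequences that first differ at lag $t$ give values at least $\frac34\rho^t$ apart, in lexicographic order. The possible suffixes of length $n$ therefore occupy disjoint intervals with gaps of at least $\rho^n$. A trapezoid made of four ReLUs gives the exact indicator of each interval. Hence the feed-forward layer can write any desired bits of the last $n$ tokens, using $g^{O(\ell)}$ units and weights of magnitude $g^{O(\ell)}$.

Call a position *inside* if its token is an opening bracket, or is a stack symbol not immediately preceded by $\mathsf{PUSH}$. For the current position and the two before it, we write the token, whether the position is inside, and whether each $w\in\Gamma^\ell$ ends there. We also write whether the current position ends an action.

**Block 2: fingerprints.** Given a bit $f_j$ and $1\le t\le k$, use a head with slope 4, content score $(4t-2)f_j$ and value $f_j$. If a flagged position has lag below $t$, its weight is at least $e^2$, while unflagged positions have total weight at most $1/(1-e^{-4})$. Otherwise the current position is unflagged and has weight 1, while flagged positions have total weight at most $e^{-2}/(1-e^{-4})$. In both cases the output is within $1/8$ of the OR of the last $t$ flags.

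Let $y_t$ be this output for opening brackets, and $y_{w,t}$ the output for occurrences of $w$. Then

$$\mathrm{clip}\big(2y_t-\tfrac12\big)\qquad\text{and}\qquad\mathrm{clip}\big(2(y_{w,t}-y_t)-\tfrac12\big)$$

are exact bits. Let $\Phi(j)$ consist of these bits at position $j$, together with its inside bit. At an inside position the text ends in $[u$ for some $u\in\Gamma^*$. An occurrence of $w$ cannot cross the bracket, so $\Phi(j)=(F(u),1)$. Applying the same construction to the delayed flags also writes $\Phi(j-1)$ and $\Phi(j-2)$ at position $j$.

**Blocks 3–6: routing.** Consider an output position $i$ at which the text ends in $[S]\,a\,[u$, and put $e=|u|$. Let $o$ and $o'$ be the positions of these two opening brackets. Then $i=o'+e$ and $o'-o\in\{|S|+3,|S|+4\}$. We run three instances of Lemma 3 in parallel.

The first retrieves the last token of the latest action, which is $\mathsf{POP}$ or the pushed symbol. Its key is the bit marking the end of an action, and its query is the constant 1. The desired lag is $e+1\le|S|+2$. The preceding action, if any, ends $o'-o\ge|S|+3$ positions earlier, so the promise holds.

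The other two are indexed by $t\in\{0,1\}$. They use query $\Phi(i-t)$, key $\Phi(j-2)$, and the tokens at $j-1$ and $j$ as the value. We verify the promise whenever $0\le e-t\le|S|$. In that case the first $e-t$ output symbols form a prefix $u'$ of $S$, and a match requires $j-2$ to be inside.

- Within the output, $j-2$ ends a proper prefix of $u'$. This cannot match, because $S$ is separated.
- Within $[S]$, the unique match has $j-2=o+e-t$. Its lag is $d=o'-o+t-2\in[1,|S|+3]$.
- Let $S^-$ be the preceding snapshot, if there is one, and let it open at $o^-$. One of $S^-$ and $S$ is a prefix of the other, and the longer is separated. So a match within $S^-$ must also end the prefix $u'$. This match, and any in an older snapshot, has lag at least $d+o-o^-$.

For either preceding action, $o-o^-\ge|S|+3\ge d$, which proves the promise. Thus $t=1$ returns $c_0$ whenever $e\ge1$. Whenever $e\le|S|$, $t=0$ returns $c_1$, and it also returns $c_2$ unless $c_1$ is the closing bracket.

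**Block 7: decoding.** Apply the first rule that fits.

1. If the position ends an action, output `[`.
2. If the current token is not `[` and $c_0$ is `]`, output `]`.
3. For $\mathsf{PUSH}\ x$, output $x$ if $c_1$ is `]`, and otherwise output $c_1$.
4. For $\mathsf{POP}$, output `]` if $c_1$ or $c_2$ is `]`, and otherwise output $c_1$.

Rule 2 applies exactly when $e=|S|+1$. The rules therefore give the correct token, and form a decision tree that inspects a retrieval only when its promise holds.

Implement each of the $g^{O(1)}$ leaves as $\mathrm{ReLU}(1-\sum(1-\text{literal}))$, summing over the literals on its path. All literals lie in $[0,1]$. The correct leaf equals 1. Every other leaf has a zero literal where it departs from the correct path, and so vanishes. The readout is the one-hot vector of the correct token. The size of the model is at most $Q=(g^\ell k\log D)^C$. Any further blocks are zero.

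**Normalization.** For $\omega>0$, multiply $E,W_O,W_2$ by $\tau\in(0,1)$ and divide $W_Q,W_K,W_V,W_1,U$ by $\tau$. The residual stream divided by $\tau$ then follows the original model with normalization parameter $\omega\tau^2$. That normalization differs from the identity by at most $\tau^2M^3$ on the ball of radius $M$. By Lemma 2, $\tau=Q^{-C}$ changes each logit by at most $1/4$. Doubling $U$ restores margin 1, and the size remains polynomial in $Q$.

**Exactness.** When $k=D$, the bits $F_t$ determine the length of every prefix, so all legal stacks are separated. ∎

### A.4 PROOF OF LEMMA 1

Condition on the schedules. The snapshot is then a fixed subsequence of the pushed symbols, in the order in which they were pushed. Take $k$ large enough that $\ell\le k/2$.

Suppose the prefixes of lengths $i<i'$ have the same fingerprint. The bits $F_t$ force $i\ge k$. Let $I$ be the set of integers at least $\ell$ in $(i-k,i]\cup(i'-k,i']$. Then $k/2\le|I|\le2k$.

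Let $w$ be a word of length $\ell$ ending at a position of $I$. The least $t$ with $F_{w,t}=1$ exists and is the same for both prefixes. Hence $w$ ends at both $i-t+1$ and $i'-t+1$, which are distinct positions of $I$. So at most $|I|/2$ distinct words end in $I$, and at least $k/4$ positions of $I$ repeat a word that ends earlier in $I$.

Among these positions, choose $q=\lceil k/(4\ell)\rceil$ that are congruent modulo $\ell$. Their occurrences are disjoint. There are at most $(2k)^{2q}$ choices of these positions and their earlier partners. Each choice requires $q\ell$ symbols at distinct positions to equal specified earlier symbols. Revealing the symbols in order bounds its probability by $g^{-hq\ell}$. Since $(2k)^2\le g^{h\ell/2}$, the collision probability is at most

$$(2k)^{2q}g^{-hq\ell}\le g^{-hq\ell/2}\le g^{-hk/8}.$$

A union bound over $i,i'$ finishes the proof. ∎

### A.5 PROOF OF PROPOSITION 2

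**Lemma 4.** *For each integer $J\ge2$ there is an integer $1\le p\le J^r$ with the following property. For every model with $\|\theta\|\le B$, where $B\ge2$, every string $y$, every token $A$ and every $t\ge(L+1)J^{r+2}$, the final-position logits satisfy*

$$\|z(yA^t)-z(yA^{t-p})\|\le B^C/J.$$

*Proof.* Divide the $r$-dimensional torus into $J^r$ equal cubes. Two of the multiples $0,1,\dots,J^r$ of the vector of rotary angles lie in one cube. Their difference gives $1\le p\le J^r$ with $\|R^p-I\|\le2\pi/J$.

Let $M$ be as in Lemma 2, and put $\bar\sigma=B^2M^2$ and $W=J^2p$. We may assume $J\ge8\bar\sigma$, since otherwise the trivial bound $2BM$ suffices.

Extend the run indefinitely and number its positions from 1, giving $y$ nonpositive positions. Let $x^s_t$ be the residual vector after $s$ blocks, and define

$$e_s=\sup_{t\ge(s+1)W}\|x^s_t-x^s_{t-p}\|.$$

Then $e_0=0$. Fix a head in block $s+1$ and a position $t\ge(s+2)W$. Write $u_j=\nu(x^s_j)$, let $\sigma(i,j)$ be the content score, and let $\bar u_i=\sum_j\alpha_{ij}u_j$. For $j>t-W$ we have $\|u_j-u_{j-p}\|\le e_s$. With $\xi=2B^2Me_s+2\pi\bar\sigma/J$, it follows that

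$$|\sigma(t,j)-\sigma(t-p,j-p)|\le\xi\qquad(t-W<j\le t),\tag{1}$$

$$|\sigma(t,j)-\sigma(t,j-p)|\le\xi\qquad(t-W<j\le t),\tag{2}$$

$$|\sigma(t,j)-\sigma(t-p,j)|\le\xi\qquad(j\le t-p).\tag{3}$$

**Steep heads.** Suppose $\mu\ge1/(Jp)$, so $\mu W\ge J$. Both $t$ and $t-p$ see at least $W$ positions. At either one, the mass on lags of at least $W$ is at most

$$e^{2\bar\sigma}\,\frac{\sum_{d\ge W}e^{-\mu d}}{\sum_{0\le d<W}e^{-\mu d}}=\frac{e^{2\bar\sigma}}{e^{\mu W}-1}\le\frac{e^{J/4}}{e^J-1}\le\frac1J.$$

Remove this mass from both averages. At each remaining lag, the scores differ by at most $\xi$ by (1), and the averaged vectors differ by at most $e_s$. Hence

$$\|\bar u_t-\bar u_{t-p}\|\le4M/J+e_s+2M\xi.$$

**Flat heads.** Suppose $\mu<1/(Jp)$. For $0\le q<J$, let $\pi_q$ be the mass that position $t$ places on $(t-(q+1)p,\;t-qp]$. By (2), $\pi_{q+1}\ge e^{-\zeta}\pi_q$ with $\zeta=\xi+1/J$. Therefore

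$$1\ge\pi_0\sum_{q<J}e^{-q\zeta}\ge\pi_0\,\frac{1-e^{-J\zeta}}{\zeta}\ge\pi_0\,\frac{J}{1+J\zeta},$$

which gives $\pi_0\le2/J+\xi$.

Remove the newest $p$ positions from $\bar u_t$. The two averages now range over the same vectors. Their distance penalties differ by the constant $\mu p$, which softmax ignores, and (3) controls their content scores. Hence

$$\|\bar u_t-\bar u_{t-p}\|\le2M\pi_0+2M\xi\le4M/J+4M\xi.$$

**Induction over blocks.** Summing over heads and applying the feed-forward layer gives

$$e_{s+1}\le(1+B^2)\big(e_s+B^2(4M/J+e_s+4M\xi)\big)\le B^C(e_s+1/J).$$

After $L$ blocks and the readout, the lemma follows. ∎

To prove Proposition 2, let $N=\lceil1/\varepsilon\rceil$ and $J=\lceil4NB^{C_0}\rceil$, where $C_0$ is the constant of Lemma 4. Take a maximal run $A^n$ in the answer with $n\ge(L+2)J^{r+2}$. This threshold is at most $(B/\varepsilon)^C$. Let $y$ be all the text before the run, and let $A'\ne A$ be the correct token after it.

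Lemma 4 applies at run lengths $n,n-p,\dots,n-Np$. Successive logit vectors differ by at most $1/(4N)$, so all are within $1/4$ of the first. Let $q$ be the probability of $A'$ at length $n$. At each of the other $N$ lengths, $A'$ is wrong and has probability at least $e^{-1/2}q\ge q/2$. The correct answer therefore has probability at most

$$q(1-q/2)^N\le qe^{-Nq/2}\le1/N\le\varepsilon.$$

The logit difference $z_{A'}-z_A$ changes by at most $1/(2N)\le\varepsilon$ between lengths $n-p$ and $n$. The correct tokens there are $A$ and $A'$, so the two margins sum to at most $\varepsilon$. This proves part 1.

For part 2, let $\Delta(t)$ be this logit difference at length $t$ when $b_A=0$. Greedy correctness requires $\Delta(n-p)\le b_A\le\Delta(n)$, and these endpoints differ by at most $\varepsilon$. ∎

### A.6 PROOFS FOR SECTION 3

**Theorem 1.** Choose $k\le C\log(mTD/\delta)$ large enough that Lemma 1 applies and $mTD^2g^{-hk/8}\le\delta$. With probability at least $1-\delta$, every training snapshot is separated. On this event, Proposition 1 gives a model $\theta_*$ with all training margins at least 1 and size at most $(g\log(mTD/\delta))^C$.

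There are $N\le mT(D+2)$ output positions in the data. Multiply the readout of $\theta_*$ by $\gamma=\log(N|V|\max(1,1/\lambda))\ge1$. The resulting loss is at most $N|V|e^{-\gamma}\le\lambda$. Every $\kappa$-optimal model $\theta$ consequently satisfies

$$\lambda\|\theta\|^2\le\kappa\big(\lambda+\lambda\gamma^2\|\theta_*\|^2\big).$$

Thus $\|\theta\|\le(\kappa g\Lambda)^C$, and Proposition 2 applies. In the margin-constrained version, $\theta_*$ is feasible, so $\|\theta\|^2\le\kappa\|\theta_*\|^2$ directly. ∎

**Corollary 1.** Take $\delta=e^{-D^c}$ and $\varepsilon=D^{-c}$. For large $D$ we have $\Lambda\le D^{2c}$, so the threshold in Theorem 1 is at most $D^{5cC}$. Choose $c\le1/(10C)$. The same substitution applies to part 1 of Theorem 2. ∎

**Proposition 3.** There are at most $(g+3)^4$ views. Each realizable view occurs with a stack of depth at most three, obtained by deleting the stack symbols outside $c_0,c_1,c_2$. A fair trace begins by building that stack and taking the required action with probability at least $(2g)^{-4}$. The probability that some view is absent from the data is at most $(g+3)^4\exp(-m/(2g)^4)\le\delta$. The view determines the correct token by the rules in Appendix A.3, so a decoder with margin 1 on every view is exact. ∎

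### A.7 PROOF OF THEOREM 2

**A small model gives large evidence.** Let $Z$ be the prior expectation of $e^{-\mathcal L(\theta)}$. Suppose a model of size $Q\ge2$ has margin at least 1 at all $N$ output positions of the data. We claim that

$$Z\ge\exp\big(-(gQ\log(2N))^C\big).\tag{4}$$

Pad the model with zeros to fit shape $s=\lceil Q\rceil$, which has $P_s\le Cgs^4$ weights. Multiply its readout by $\gamma=1+\log(N|V|)$. Its norm is now at most $\gamma Q$ and its margins are at least $\gamma$.

By Lemma 2, the margins stay at least $\gamma-1$ throughout a surrounding cube of side $\eta=(\gamma Q)^{-C}/\sqrt{P_s}$. On this cube, $\mathcal L\le1$. Its prior mass is at least

$$2^{-s}\big(\eta/\sqrt{2\pi}\big)^{P_s}\exp\big(-(\gamma Q+1)^2/2\big),$$

which proves (4).

For $h$-random data, apply (4) to the model $\theta_*$ of Appendix A.6. With probability at least $1-\delta$, we obtain $Z\ge e^{-G}$ for a deterministic $G=(g\Lambda)^C$.

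**Part 1: sampling.** Assume $Z\ge e^{-G}$, and put $G'=G+\log(8/\varepsilon)$. Since the likelihood is at most 1, the posterior probability of any event is at most $e^G$ times its prior probability.

Under the prior, $s>\lceil2G'\rceil$ has probability at most $e^{-G'}$. Given $s$, Gaussian concentration bounds the probability of $\|\theta\|>\sqrt{P_s}+\sqrt{2G'}$ by $e^{-G'}$. The event $\mathcal L>G'$ has posterior probability at most $e^{-G'}/Z\le\varepsilon/8$. Hence, for some $2\le B\le(g\Lambda/\varepsilon)^C$, the set

$$\mathcal G=\{\theta:\ \|\theta\|\le B,\ \mathcal L(\theta)\le B\}$$

has posterior mass at least $1-\varepsilon/2$.

Apply Proposition 2 with $\varepsilon'=\varepsilon/(22B)$. The required run length is at most $(g\Lambda/\varepsilon)^C$. On a query with such a run, sampling is correct with probability at most $\varepsilon/2+\varepsilon'\le\varepsilon$.

**Part 1: greedy decoding.** Let $A$ be the repeated symbol, and condition on the shape and all weights except $b_A$. At an output position with correct token $y$, the derivative of the loss in $b_A$ has magnitude at most $1-p_\theta(y)\le-\log p_\theta(y)$. Thus $|\partial\mathcal L/\partial b_A|\le\mathcal L$.

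Starting from a point of $\mathcal G$, moving $b_A$ by at most $1/B$ increases $\mathcal L+b_A^2/2$ by at most

$$B(e^{1/B}-1)+1+1/(2B^2)<3.$$

The conditional posterior density of $b_A$ therefore stays above $e^{-3}$ times its starting value on an interval of length $2/B$. It integrates to 1, so its value at any point of $\mathcal G$ is at most $e^3B/2\le11B$.

By part 2 of Proposition 2, the models in $\mathcal G$ that decode correctly have posterior mass at most $11B\varepsilon'=\varepsilon/2$. Adding the mass outside $\mathcal G$ gives $\varepsilon$.

**Part 2.** Let $\mathrm{err}(\theta)$ be the probability that sampling from $p_\theta$ makes an error on a fresh trace. By independence, the expectation of $e^{-\mathcal L(\theta)}$ over the data is $(1-\mathrm{err}(\theta))^m$.

Put $\eta=(G+\log(m/\delta))/m$. By Markov's inequality, with probability at least $1-\delta$ the prior integral of $e^{-\mathcal L}$ over $\{\mathrm{err}>\eta\}$ is at most $e^{-\eta m}/\delta=e^{-G}/m$. If also $Z\ge e^{-G}$, this set has posterior mass at most $1/m$. The learner's error is then at most $\eta+1/m\le(g\Lambda)^C/m$.

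**Part 3.** Start with no data, so $Z=1$. While some query with at most $T$ actions is answered correctly with probability below $1-\varepsilon$, add that query and its answer as a trace. The addition multiplies $Z$ by the learner's current probability of answering the entire new trace correctly, which is below $1-\varepsilon$. After $m$ additions, $Z\le e^{-\varepsilon m}$.

Applying (4) to the exact model of Proposition 1 gives

$$\varepsilon m\le\big(gD\log(mTD)\big)^C.$$

Since any fixed power of $\log m$ is $O(\sqrt m)$, this forces $m\le(gD\log(2T)/\varepsilon)^C$. The process stops within that many additions, and no counterexample then remains. ∎

## B RELATED WORK

**Copying by content.** Matching an output prefix against its source is the induction mechanism of Olsson et al. (2022). Jelassi et al. (2024) prove that $n$-gram matching copies random strings with exponentially small error, using hard attention windows. Proposition 1 builds on that idea. It uses only linear distance penalties, and it rejects the matches created by obsolete snapshots. Its fingerprint is related to $q$-gram profiles (Ukkonen, 1992), and its first block uses a digit encoding in the style of Siegelmann & Sontag (1995). The task and the copy, append and close rules come from Anonymous (2027).

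**Failures under repetition.** Hahn (2020), Barbero et al. (2024) and Pasten et al. (2025) prove insensitivity or collapse for a fixed model as its input grows. Zhou et al. (2024) and Huang et al. (2025) connect repetition with failed length generalization. Closest to Proposition 2, Guo et al. (2026) follow a terminal run layer by layer and prove width-independent saturation. Their argument rests on rounded accumulation and excludes rotary features. Ours works in real arithmetic, includes rotary features, and is polynomial in the weight norm. Wen et al. (2026) suggest that training steers models away from positional copying algorithms that they can express. Theorem 1 proves an effect of this kind for recency-biased models.

**Exact learning and inductive bias.** György et al. (2025) argue for exactness as the learning goal, and Back de Luca & Fountoulakis (2026) show that certifying it can take exponentially many examples. Henry et al. (2026) find an exponential sample regime for fixed-precision models when training strings are barely long enough, with a lower bound over a family of targets. Our target is fixed, and every near-optimal model fails within the training lengths. Zhu & Chiang (2026) study the volume of exact solutions in one-layer models.

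**Standard tools.** Comparing the norms of a shortcut and an intended predictor is familiar from linear models (Sagawa et al., 2020). The prior-mass bound is an Occam argument, as in Buzaglo et al. (2024). Qiao et al. (2026) also confine correct parameters to thin slabs. Part 3 of Theorem 2 is a Bayesian form of the halving algorithm (Angluin, 1988; Littlestone, 1988).
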